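\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\REF}{\mathrm{REF}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Learning-Augmented Graph $k$-Clustering\\ from Few and Mostly Wrong Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicted cluster labels allow $k$-median and $k$-means to be approximated below their hardness thresholds. In general metrics, the known learning-augmented algorithm reads every label and needs most labels to be correct. We remove both requirements. First, $O(k\log n/\eps+k\log^2k)$ queries for correct labels give a $(1+\eps)$-approximation in polynomial time, for every metric, every fixed power of the distance, and arbitrary cluster sizes. Under Gap-ETH, $\Omega(k\log n/(\eps\log(1/\eps)))$ queries are necessary. For $k$-median with an adversarial predictor of error rate $\alpha$, $\tilde O(k/\alpha)$ queries give a $(1+O(\alpha))$-approximation. Second, suppose that each label is kept with probability $\gamma>0$, say one percent, and is otherwise replaced by a random label. We give a polynomial-time approximation scheme in every metric, provided that clusters with fewer than $O_{\eps,\gamma}(\log n)$ points carry a negligible part of the cost. Under Gap-ETH, this logarithmic size threshold is optimal.
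\end{abstract}

\section{Introduction}

The $k$-median and $k$-means problems ask for $k$ centers that minimize the sum of the distances, or squared distances, from the data points to their nearest centers. In general metrics with a given set of candidate centers, it is NP-hard to beat the factors $1+2/e$ and $1+8/e$ \citep{jms}. Recent algorithms achieve $2+\eps$ and $5+\eps$ \citep{byrka}, and a manuscript of \citet{openai} reports $1+2/e+\eps$ for $k$-median. A nearly optimal clustering therefore requires information beyond the distances.

Learning-augmented clustering supplies this information through a predictor that labels each point with a cluster. \citet{ergun} obtained a $(1+O(\alpha))$-approximation for Euclidean $k$-means from a predictor with error rate $\alpha$. \citet{nguyen} and \citet{cheng} developed the Euclidean theory for $\alpha<1/2$. \citet{gamlath22} showed that Euclidean $k$-means with large clusters can be solved almost optimally even when $99\%$ of the labels are randomly perturbed. \citet{fanshin} brought the subject to graphs and general metrics, with a ratio of $1+O(\alpha^{1/q})$ for the $q$-th power of the distance, $q\in\{1,2\}$. Two basic questions remain.
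\begin{enumerate}
\item \emph{How many labels are needed?} \citet{ergun} proved a conditional Euclidean lower bound of about $k^{1-\delta}/\alpha$ queries. \citet{fanshin} state a bound of roughly $k/\alpha$ for general metrics, although their formal theorem gives $k^{1-\delta}/\log k$. We know of no matching algorithm. The closest upper bounds use the same-cluster queries of \citet{ashtiani}. \citet{ailon} make $O(k^9/\eps^4)$ such queries in Euclidean space. \citet{gamlath18}, who also recover most labels and treat finite metrics, make $k^2\log n$ times the sample complexity of learning the clusters to error $\eps^4$.
\item \emph{How accurate must the labels be?} In general metrics, the known guarantee stops at $\alpha=1/2$ and tends to $1$ only when $\alpha\to0$.
\end{enumerate}

We answer the first question almost exactly, and the second for random errors. All our algorithms work in every metric and for every fixed $q\ge1$.
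\begin{enumerate}
\item \textbf{Few Labels.} With correct labels, $O(k\log n/\eps+k\log^2k)$ queries give a $(1+\eps)$-approximation (Theorem~\ref{thm:exact}). With adversarial error rate $\alpha$, we obtain the ratio $1+O(\alpha^{1/q})$ from $k\log^2 n\cdot\mathrm{poly}(1/\alpha)$ queries. For $k$-median the number is $O(k\log^2n/\alpha)$ (Theorem~\ref{thm:adv}). Neither result restricts the cluster sizes.
\item \textbf{Mostly Wrong Labels.} Under random label noise, any constant probability $\gamma$ of keeping the true label gives an approximation scheme (Theorem~\ref{thm:noise}). The only other loss comes from clusters with fewer than $\gamma^{-2}\eps^{-O(q)}\log n$ points. This threshold does not involve $k$, and the clusters may be arbitrarily unbalanced.
\item \textbf{Matching Hardness.} Under Gap-ETH, $\Omega(k\log n/(\eps\log(1/\eps)))$ queries are necessary, even on graphs and with a perfect predictor (Theorem~\ref{thm:lb}). Under the same hypothesis, the dependence of the size threshold on $\log n$ cannot be improved (Theorem~\ref{thm:size}).
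\end{enumerate}
Some gaps remain. The leading term of Theorem~\ref{thm:exact} exceeds the lower bound by a factor $\log(1/\eps)$. For adversarial errors and $q\ge2$, the exponents of $\eps$ in our upper and lower bounds differ. We have not determined how the size threshold depends on $\eps$ and $\gamma$.

\subsection*{High-level Idea}

Estimating the cost of every possible center of a cluster to relative error $\eps$ takes about $\log n/\eps^2$ samples. To get $1/\eps$, we keep a distribution over solutions and use it to guess the label of every point. A query only corrects one guess. This correction has large variance only if the true center and the guessed center compete for the point. In that case, sending the point to the closer of the two saves a comparable amount of cost. The saving pays for the variance, so exponential weights can be run with a constant learning rate.

This argument needs bounded losses. We therefore first confine each center to a region, so that every choice of centers from these regions is a constant-factor approximation.

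With noisy labels, the main obstacle is imbalance: a cluster of $\log n$ points may share its label with $n/k$ unrelated points. We place centers for the labels that are currently detectable, discard the better-served half of the points, and repeat. Smaller clusters become detectable as the larger ones disappear. One lemma shows that discarding is cheap under both adversarial and random errors.

\section{Preliminary}

\subsection{Problem Definition}

The input is a metric $d$ with rational values on $V=X\cup F$, and an integer $k\le n:=|V|$. Here $X$ is the set of data points and $F$ is the set of candidate centers. Graph $k$-clustering is the case $X=F=V$ with the shortest-path metric. Fix an integer $q\ge1$ and put
\[
\cost(U,S)=\sum_{x\in U}d(x,S)^q .
\]
We seek $S\subseteq F$ with $|S|\le k$ and small $\cost(X,S)$.

\subsection*{Useful Notations}
\begin{itemize}
\item $B(c,r)$ is the closed ball, $z_+=\max(z,0)$, and $z_-=\max(-z,0)$.
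\item Hidden constants in upper bounds depend only on $q$, and $C$ is a sufficiently large constant of this kind. We ignore rounding errors in evaluating roots and exponentials.
\item A \emph{frame} is a tuple $(F_1,\dots,F_k)$ of nonempty subsets of $F$. Its \emph{cap} and \emph{mass} are
\[
\beta(v)=\min_i\max_{c\in F_i}d(v,c),\qquad \Lambda=\sum_{x\in X}\beta(x)^q .
\]
The cap is $1$-Lipschitz and does not increase when the $F_i$ shrink. Every tuple in $\prod_iF_i$ has a center within distance $\beta(x)$ of $x$.
\end{itemize}

\subsection*{Learning-Augmented Setting}

There is an unknown \emph{reference clustering} $P_1^*,\dots,P_k^*$ of $X$ with centers $c_i^*\in F$. It may be optimal, but we do not assume this. Write $d^*(x)=d(x,c_i^*)$ for $x\in P_i^*$, and
\[
\REF=\sum_{x\in X}d^*(x)^q,\qquad r_i^*=\bigl(\cost(P_i^*,c_i^*)/|P_i^*|\bigr)^{1/q}.
\]
A query at $x$ returns a label $\Pi(x)\in[k]$. Repeating the query returns the same label. Let $P_i=\Pi^{-1}(i)$. We consider three kinds of predictor, with $\alpha$ or $\gamma$ known.
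\begin{itemize}
\item $\Pi$ is \emph{exact} if $P_i=P_i^*$ for all $i$.
\item $\Pi$ has \emph{error rate $\alpha$} if $|P_i\cap P_i^*|\ge(1-\alpha)\max(|P_i|,|P_i^*|)$ for all $i$.
\item $\Pi$ has \emph{signal $\gamma$} if, independently for each $x$, the value $\Pi(x)$ is the reference label with probability $\gamma$ and is uniform in $[k]$ otherwise.
\end{itemize}
The \emph{value} of a frame is
\[
\val=\sum_i\min_{c\in F_i}\sum_{x\in P_i}\min\{d(x,c),\beta(x)\}^q .
\]

\subsection*{Two Basic Lemmas}

The first lemma is the local search analysis of \citet{arya} and \citet{gupta}, with some centers held fixed.

\begin{lemma}\label{lem:ls}
Fix $\eps\in(0,1/2]$. Given $S\subseteq F$ and $k'\le k$, we can find in polynomial time a set $T$ of at most $k'$ centers with the following property. Let $Y\subseteq X$ and $T^*\subseteq F$ with $|T^*|\le k'$. Put $Z=\cost(X,S\cup T)$ and $W=\cost(Y,T^*)$. Then
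\[
(1-\eps)Z\le(1+\eps)\cost(X\setminus Y,S)+W+O\bigl(W^{1/q}(Z+W)^{1-1/q}\bigr).
\]
\end{lemma}
\begin{proof}
The case $k'=0$ is trivial. Treat $T$ and $T^*$ as $k'$-tuples, and let $h=\lceil1/\eps\rceil$. Exchange at most $h$ entries of $T$ whenever this reduces the cost by more than an $\eps/k'$ fraction. This stops after polynomially many steps.

Map each entry of $T^*$ to a nearest entry of $T$. Group each entry of $T$ that has $j\ge1$ preimages with $j-1$ entries that have none. If $j\le h$, consider the swap of this group for the $j$ preimages, with weight $1$. Otherwise consider all single swaps of one of the $j-1$ entries for one of the preimages, each with weight $1/(j-1)$. Each entry of $T^*$ is inserted with total weight $1$. Each entry of $T$ is removed with total weight at most $1+\eps$, and only when all its preimages are inserted. The weights sum to at most $k'$.

Let $s(x)=d(x,S\cup T)$ and $o(x)=d(x,T^*)$. After any of these swaps, either the entry of $T^*$ nearest to $x$ or its image is present. So $x$ has a center within distance $2o(x)+s(x)$. The cost of $x$ rises only if its own center is removed. Summing over the swaps gives
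\[
-\eps Z\le\sum_{Y}(o^q-s^q)+2\sum_Y\bigl((2o+s)^q-s^q\bigr)+(1+\eps)\sum_{x\notin Y}\bigl(d(x,S)^q-s(x)^q\bigr).
\]
Minkowski's inequality bounds the middle sum by $O(W^{1/q}(Z+W)^{1-1/q})$. Rearranging proves the lemma.
\end{proof}

Taking $S=\emptyset$, $Y=X$ and $\eps=1/2$ gives a set $A$ of at most $k$ centers with $\cost(X,A)=O(\REF)$. Each of our algorithms returns $A$ if it is cheaper than the solution found. Hence a failure event of probability $O(\eps)$ adds only $O(\eps)\REF$ to the expected cost.

\begin{lemma}\label{lem:exc}
Let $U$ be a union of reference clusters, and let $E\subseteq U$ contain at most a fraction $\kappa\le1/2$ of each of them. If $\beta\ge0$ is $1$-Lipschitz and $\sum_{U\setminus E}\beta^q=O(\REF)$, then
\[
\sum_E\beta^q\le\sum_E(d^*)^q+O(\kappa^{1/q})\REF .
\]
\end{lemma}
\begin{proof}
For $x\in P_i^*$ we have $|\beta(x)-\beta(c_i^*)|\le d^*(x)$. Therefore
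\[
\sum_i|E\cap P_i^*|\,\beta(c_i^*)^q\le2\kappa\sum_{U\setminus E}(\beta+d^*)^q=O(\kappa\,\REF).
\]
By Minkowski's inequality, $(\sum_E\beta^q)^{1/q}\le(\sum_E(d^*)^q)^{1/q}+O((\kappa\,\REF)^{1/q})$. Raise this to the power $q$.
\end{proof}

\section{Learning-Augmented $k$-Clustering Algorithms}

\noindent Comparison with Prior Work: \citet{ergun}, \citet{nguyen} and \citet{fanshin} compute a robust center for each predicted cluster separately. We also use trimmed estimates, but Algorithm~\ref{alg:learn} learns all centers jointly. It uses exponential weights \citep{littlestone} with an optimistic step \citep{rakhlin}. Paying for variance with the gain from aggregation is a known route to fast statistical rates \citep{audibert}; here the gain comes from nearest-center assignment. Our caps play the role of the fictitious facilities of \citet{fpt}. Sampling in proportion to them follows \citet{arthur} and \citet{ailon}. The halving in Algorithm~\ref{alg:peel} is in the spirit of \citet{mettu} and \citet{kumar}.

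For a frame with $\Lambda>0$, and for points with $\beta(x)>0$, define
\[
\mu(x)=\beta(x)^q/\Lambda,\qquad \ell_x(c)=\min\{d(x,c)/\beta(x),1\}^q .
\]

\begin{algorithm}[H]
\caption{\textsc{Learn}}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE A frame and a query budget $T$
\STATE Let $\eta=1/3$, and let $p_1$ be uniform on the tuples $\mathbf c\in\prod_iF_i$.
\FOR{$t=1$ to $T$}
\STATE For each $x$, let $\pi(x)$ be a label $j$ minimizing $\E_{p_t}\ell_x(c_j)$.
\STATE Set $H(\mathbf c)=\E_{x\sim\mu}\ell_x(c_{\pi(x)})$ and $p_t'\propto p_t\,e^{-\eta H}$. Draw $\mathbf c^t\sim p_t'$.
\STATE Draw $x\sim\mu$ and query it. Set $D_x(\mathbf c)=\ell_x(c_{\Pi(x)})-\ell_x(c_{\pi(x)})$ and $p_{t+1}\propto p_t'\,e^{-\eta D_x}$.
\ENDFOR
\STATE \textbf{Return} the cheapest of $\mathbf c^1,\dots,\mathbf c^T$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Peel} (step 3 is specified in Sections~\ref{sec:adv} and~\ref{sec:noise})}\label{alg:peel}
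\begin{algorithmic}[1]
\STATE Set $X_0=X$.
\FOR{$s=0,1,\dots$}
\STATE Query a sample of $X_s$, and obtain a $1$-Lipschitz function $\beta_s\ge0$, with $\beta_s\le\beta_{s-1}$ if $s\ge1$.
\STATE Let $X_{s+1}$ consist of $\lfloor|X_s|/2\rfloor$ points of $X_s$ with the largest values of $\beta_s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $\Pi$ be exact and $0<\eps\le1/2$. In time polynomial in the input size and $1/\eps$, and with $O(k\log n/\eps+k\log^2k)$ queries, we can find $k$ centers of expected cost at most $(1+\eps)\REF$.
\end{theorem}

\begin{theorem}\label{thm:adv}
Let $\Pi$ have error rate $\alpha$, and let $1/n\le\eps\le1/2$. In polynomial time we can find $k$ centers of expected cost at most $(1+O(\eps+\alpha^{1/q}))\REF$. The number of queries is $O(k\log^2n/\eps)$ for $q=1$, and $O(k\log^2n/\eps^{q+1})$ for $q\ge2$.
\end{theorem}

\begin{theorem}\label{thm:noise}
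Fix $\eps\in(0,1/10]$, and let $\Pi$ have signal $\gamma>0$. There is a threshold $m_0=O(\gamma^{-2}\eps^{-5(q+1)}\log n)$ with the following property. Suppose that the reference clusters with fewer than $m_0$ points have total cost at most $\omega\,\REF$. Then a polynomial-time algorithm finds, with probability at least $1-1/n$, a set of $k$ centers of cost at most
\[
\bigl(1+O(\eps+\omega^{1/q})\bigr)\REF .
\]
It makes $k\gamma^{-2}\eps^{-O(q)}\log^2n$ queries and does not need to know $\omega$.
\end{theorem}

A label query can be simulated by $k$ same-cluster queries, so Theorem~\ref{thm:exact} needs only $\tilde O(k^2/\eps)$ of those. Theorem~\ref{thm:noise} also covers continuous Euclidean $k$-means in any dimension: let $F$ be the centroids of all multisets of $\lceil1/\eps\rceil$ data points \citep{inaba}.

\subsection{Proof of Theorem~\ref{thm:exact}}

We first analyze Algorithm~\ref{alg:learn}, and then construct a good frame. If $\Lambda=0$, every tuple of the frame has cost zero, so we assume $\Lambda>0$ throughout.

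\begin{lemma}\label{lem:learn}
For every labeling $\Pi$, Algorithm~\ref{alg:learn} takes polynomial time per query and has expected cost at most $\val+3k\Lambda\ln n/T$.
\end{lemma}
\begin{proof}
Both $H$ and $D_x$ are sums of functions of single coordinates. So all the distributions are product distributions and can be maintained efficiently.

Let $L(\mathbf c)=\E_\mu\ell_x(c_{\Pi(x)})$, and let $\mathbf c^\circ$ minimize $L$ over the frame. Then $\Lambda L(\mathbf c^\circ)=\val$. Every tuple of the frame satisfies $\cost(X,\mathbf c)=\Lambda\,\E_\mu\min_i\ell_x(c_i)$.

Condition on the first $t-1$ iterations, and write $p=p_t$ and $p'=p_t'$. If $x$ is the queried point, then
\[
\ln\frac{p_{t+1}(\mathbf c^\circ)}{p_t(\mathbf c^\circ)}=-\eta(H+D_x)(\mathbf c^\circ)-\ln\E_pe^{-\eta H}-\ln\E_{p'}e^{-\eta D_x}.
\]
By Jensen's inequality, $-\ln\E_pe^{-\eta H}=\ln\E_{p'}e^{\eta H}\ge\eta\,\E_{p'}H$. Since $|D_x|\le1$ and $e^{-z}\le1-z+z^2$ for $|z|\le1$, we also have
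\[
-\ln\E_{p'}e^{-\eta D_x}\ge\eta\,\E_{p'}D_x-\eta^2\,\E_{p'}|D_x|.
\]
Averaging over $x$ and using $H+\E_\mu D_x=L$ gives
\begin{equation}\label{eq:drift}
\frac1\eta\,\E_\mu\ln\frac{p_{t+1}(\mathbf c^\circ)}{p_t(\mathbf c^\circ)}\ge\E_{p'}\bigl[L-\eta\,\E_\mu|D_x|\bigr]-L(\mathbf c^\circ).
\end{equation}

The choice of $\pi(x)$ ensures $\E_pD_x\ge0$, that is, $\E_p(D_x)_-\le\E_p(D_x)_+$. As $0\le H\le1$, the density $p'/p$ varies by a factor of at most $e^\eta$. Hence $\E_{p'}(D_x)_-\le e^\eta\,\E_{p'}(D_x)_+$, and
\[
\eta\,\E_{p'}|D_x|\le\eta(1+e^\eta)\,\E_{p'}(D_x)_+\le\E_{p'}(D_x)_+ .
\]
Moreover,
\[
\ell_x(c_{\Pi(x)})-D_x(\mathbf c)_+=\min\{\ell_x(c_{\Pi(x)}),\ell_x(c_{\pi(x)})\}\ge\min_i\ell_x(c_i).
\]
So the right side of \eqref{eq:drift} is at least $(\E_{p'}\cost(X,\mathbf c)-\val)/\Lambda$. Now sum over $t$. The logarithms telescope to at most $\ln(1/p_1(\mathbf c^\circ))\le k\ln n$, which proves the lemma.
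\end{proof}

The next lemma shrinks a frame without increasing its value. Let $W_i=\sum_{P_i}\beta^q$. When $W_i>0$, let $\mu_i$ be $\mu$ conditioned on $P_i$, and let $f_i(c)=\E_{\mu_i}\ell_x(c)$. Thus $\val=\sum_iW_i\min_{F_i}f_i$. Put $\delta=10^{-q}/4$.

\begin{lemma}\label{lem:shrink}
For each $i$ in some set of labels, let $a_i\in F_i$ satisfy $f_i(a_i)\le\delta$, and replace $F_i$ by $F_i\cap B(a_i,\beta(a_i)/4)$. Then the value does not increase, and each of these $W_i$ drops to at most $0.6W_i$.
\end{lemma}
\begin{proof}
Say that $x$ is near $c$ if $d(x,c)\le\beta(x)/10$. Let $c$ minimize $f_i$ on $F_i$. By Markov's inequality, the points near $a_i$ have $\mu_i$-measure at least $3/4$, and so do the points near $c$. Some $x$ is near both, so $d(a_i,c)\le\beta(x)/5\le\frac29\beta(a_i)$. Thus $c$ remains in $F_i$. Since caps do not increase, neither does the value.

If $x$ is near $a_i$, its new cap is at most $\beta(x)/10+1.1\beta(x)/4=\frac38\beta(x)$. So the new $W_i$ is at most $(\frac14+\frac34\cdot\frac38)W_i\le0.6W_i$.
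\end{proof}

\begin{lemma}\label{lem:frame}
Suppose that $\Pi$ is exact and $\REF\le Z_A:=\cost(X,A)$. With $O(k\log^2(k/\eps))$ queries we can find, with probability $1-O(\eps)$, a frame with $\val\le\REF$ and $\Lambda=O(\REF)$.
\end{lemma}
\begin{proof}
\emph{The initial frame.} For $a\in A$, let $G_a$ be the cluster of $a$ in the solution $A$. Query a uniform point of each nonempty $G_a$, and call its label $i(a)$. Then
\[
\E\sum_a|G_a|\,d(a,c^*_{i(a)})^q\le\sum_x\bigl(d(x,A)+d^*(x)\bigr)^q\le2^qZ_A .
\]
Let $F_i$ be the set of $c\in F$ with $|G_a|\,d(a,c)^q\le2^qZ_A/\eps$ for every $a$ with $i(a)=i$. By Markov's inequality, with probability at least $1-\eps$ we have $c_i^*\in F_i$ for all $i$, and hence $\val\le\REF$. (If some $F_i$ is empty, we return $A$.) The triangle inequality gives $\Lambda=O(kZ_A/\eps)=O(k\,\REF/\eps)$.

\emph{One round.} Draw and query two independent samples from $\mu$, each of size $m=\lceil Ck\ln(k/\eps)\rceil$. For each label $i$ in the first sample, let $a_i$ be a member of $F_i$ nearest to the first point with that label. Shrink $F_i$ as in Lemma~\ref{lem:shrink} if the second sample has at least $m/(16k)$ points with label $i$ and the average of $\ell_x(a_i)$ over them is at most $\delta/2$.

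By the Chernoff and Hoeffding bounds, the following hold except with probability $(\eps/k)^5$. All these averages are within $\delta/4$ of $f_i(a_i)$. Every label with $W_i\ge\Lambda/(8k)$ occurs at least $m/(16k)$ times in both samples. In this event Lemma~\ref{lem:shrink} applies, so the value does not increase.

\emph{Progress.} Define $u$ by $(7u)^q=\delta/4$. Suppose that $\val\le\REF$ and $\Lambda>16u^{-q}\REF$. Call $i$ good if $W_i\ge\Lambda/(8k)$ and $\min_{F_i}f_i\le u^q/2$. The labels failing either one of these conditions have total mass at most $\Lambda/8$, so the good labels have mass at least $3\Lambda/4$.

Let $i$ be good, with minimizer $c$. With probability at least $1/2$, a point $x\sim\mu_i$ satisfies $d(x,c)\le u\beta(x)$. If the point defining $a_i$ does, then $d(a_i,c)\le2u\beta(x)\le4u\beta(c)$. For every $y$ we then have
\[
d(y,a_i)\le d(y,c)+4u\bigl(\beta(y)+d(y,c)\bigr)\le3d(y,c)+4u\beta(y).
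\]
Minkowski's inequality gives $f_i(a_i)^{1/q}\le3u+4u$, that is, $f_i(a_i)\le\delta/4$. So each good label is shrunk, with the conclusion of Lemma~\ref{lem:shrink}, with probability at least $1/3$. The expected new mass is at most $(1-\frac34\cdot\frac13\cdot0.4)\Lambda=0.9\Lambda$.

Consider the variable that equals $\Lambda$ as long as $\val\le\REF$ and $\Lambda>16u^{-q}\REF$, and is zero from the first time either condition fails. Its expectation falls by a factor $0.9$ in each round. After $O(\log(k/\eps))$ rounds it is zero except with probability $\eps$. The condition $\val\le\REF$ fails with total probability $O(\eps)$, so the lemma follows.
\end{proof}

If $Z_A\le\REF$, then $A$ already satisfies Theorem~\ref{thm:exact}. Otherwise apply Lemma~\ref{lem:frame}, and then Lemma~\ref{lem:learn} with $T=\lceil k\ln n/\eps\rceil$. The expected cost is at most $(1+O(\eps))\REF$. Since $\log^2(k/\eps)=O(\log^2k+1/\eps)$, rescaling $\eps$ proves the theorem. \qed

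\subsection{Proof of Theorem~\ref{thm:adv}}\label{sec:adv}

Lemma~\ref{lem:frame} is unsafe when labels can be wrong, because a few distant mislabeled points may capture a label. We use Algorithm~\ref{alg:peel} instead. Let $\tau_s$ be the largest value of $\beta_s$ on the discarded set $X_s\setminus X_{s+1}$. Call a reference cluster \emph{prominent} in round $s$ if
\[
|P_i^*|\ge|X_s|/(4k)\quad\text{and}\quad|P_i^*\cap X_s|\ge|P_i^*|/2 .
\]

\begin{lemma}\label{lem:peel}
Suppose that in each round $s\le J$, every prominent cluster satisfies $\beta_s(c_i^*)\le Kr_i^*$, where $K\ge2$ is a constant. Then $\sum_{s\le J}|X_s|\,\tau_s^q=O(\REF)$.
\end{lemma}
\begin{proof}
Put $T_s=\max_{s'\le s}\tau_{s'}$ and $T_{-1}=0$. For $x\in P_i^*$ put $\phi(x)=d^*(x)+Kr_i^*$, so that $\sum_X\phi^q=O(\REF)$.

Consider a cluster with $|P_i^*|\ge|X_s|/(4k)$. If it is not prominent, more than half of it has been discarded. Some discarded point then lies within $2r_i^*$ of $c_i^*$, so $\beta_s(c_i^*)\le T_{s-1}+2r_i^*$. Whether or not it is prominent, we get $\beta_s\le T_{s-1}+\phi$ on this cluster.

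More than $|X_s|/2$ points have $\beta_s\ge\tau_s$, and the smaller clusters contain at most $|X_s|/4$ points in total. Therefore
\[
T_s\le T_{s-1}+\phi_s ,
\]
where $\phi_s$ is the $\lceil|X_s|/4\rceil$-th largest value of $\phi$ on $X$.

For sequences, write $\|z\|=(\sum_{s\le J}|X_s|\,|z_s|^q)^{1/q}$. Let $N(r)$ be the number of points with $\phi>r$. If $\phi_s>r$, then $|X_s|\le4N(r)$. The sizes at least halve in each round, so the sum of $|X_s|$ over such $s$ is at most $8N(r)$. Integrating against $\mathrm{d}(r^q)$ gives $\|(\phi_s)\|^q\le8\sum_X\phi^q$. Halving also gives $\|(T_{s-1})\|\le2^{-1/q}\|(T_s)\|$. By the triangle inequality, $(1-2^{-1/q})\|(T_s)\|\le\|(\phi_s)\|$, which proves the lemma.
\end{proof}

\paragraph{The algorithm.}
We may assume $\alpha\le1/1000$, since otherwise $A$ suffices. We may also assume $\eps\le1/1000$. Let $\xi=1/1000$ if $q=1$, and $\xi=\max(\alpha,\eps^q)$ otherwise. Start with $F_i=F$ for all $i$, and run Algorithm~\ref{alg:peel} until no point is left.

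In round $s$, query $m=\lceil Ck\ln n/(\eps\xi)\rceil$ independent uniform points of $X_s$. A label $i$ is \emph{fixed} in the first round in which it occurs at least $\eps m/k$ times. In that round, let $U_i=P_i\cap X_s$. Let $G_c(r)$ be the fraction of $U_i$ outside $B(c,r)$, and let $\hat G_c(r)$ be the same fraction among the samples with label $i$. Choose $a_i\in F$ to minimize
\[
\int_0^\infty\bigl(\hat G_c(r)-13\xi\bigr)_+\dd(r^q),
\]
call the minimum $\rho_i^q$, and set $F_i=F\cap B(a_i,32\rho_i)$. Let $\beta_s$ be the cap after round $s$. Finally run Algorithm~\ref{alg:learn} with $T=\lceil k\ln n/\eps\rceil$. There are $O(\log n)$ rounds, so the number of queries is as claimed.

There are only polynomially many balls. By Chernoff bounds, the following hold with probability at least $1-1/n$.
\begin{itemize}
\item[(a)] A label that is not fixed by the end of round $s$ has $|P_i\cap X_s|\le2\eps|X_s|/k$.
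\item[(b)] For every fixed label and all $c,r$, we have $G_c(r)/2-\xi\le\hat G_c(r)\le2G_c(r)+\xi$.
\end{itemize}
Let $E_i$ be the $\lfloor56\xi|U_i|\rfloor$ points of $U_i$ farthest from $a_i$. If a point of $U_i\setminus E_i$ lies outside $B(a_i,r)$, then $G_{a_i}(r)>56\xi$, and (b) gives $G_{a_i}(r)\le4(\hat G_{a_i}(r)-13\xi)$. Thus $\cost(U_i\setminus E_i,a_i)\le4|U_i|\rho_i^q$.

Call a fixed label \emph{pure} if $|U_i\cap P_i^*|\ge\frac34|U_i|$. For a pure label, the set $U_i'=(U_i\cap P_i^*)\setminus E_i$ has at least $|U_i|/2$ points. Writing $D_i=d(a_i,c_i^*)$ and using Minkowski's inequality, we get
\begin{equation}\label{eq:pure}
\cost(U_i',a_i)\le|U_i'|(8\rho_i)^q,\qquad\cost(U_i',c_i^*)\ge|U_i'|(D_i-8\rho_i)_+^q .
\end{equation}

\paragraph{The mass.}
Let $P_i^*$ be prominent in round $s$. Then $|P_i\cap X_s|\ge|P_i^*|/3\ge|X_s|/(12k)$. By (a), the label is fixed by round $s$, and so $|U_i|\ge|P_i^*|/3$. Since $|P_i\setminus P_i^*|\le2\alpha|P_i^*|\le6\xi|U_i|$, the label is pure.

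Let $G^*(r)$ be the fraction of $P_i^*$ outside $B(c_i^*,r)$. Then $G_{c_i^*}\le6\xi+3G^*$, so (b) gives $\hat G_{c_i^*}-13\xi\le6G^*$. Hence $\rho_i\le6r_i^*$. As $|U_i'|\ge|P_i^*|/6$, \eqref{eq:pure} gives $D_i\le8\rho_i+6r_i^*$. Thus $\beta_s(c_i^*)\le D_i+32\rho_i=O(r_i^*)$. By Lemma~\ref{lem:peel}, the final frame has
\[
\Lambda\le\sum_s|X_s|\,\tau_s^q=O(\REF).
\]

\paragraph{The value.}
For a pure label, use the center $c_i^*$ if it lies in $F_i$, and $a_i$ otherwise. In the second case $D_i>32\rho_i$, so by \eqref{eq:pure} the center $a_i$ is at least as good as $c_i^*$ on $U_i'$. For $q=1$ its advantage there is at least $|U_i'|(D_i-16\rho_i)\ge|U_i|D_i/4\ge|E_i|D_i$, so it is at least as good on all of $U_i\cap P_i^*$. Now divide $X$ into three parts.
\begin{itemize}
\item The first part is the union, over pure labels, of $U_i\cap P_i^*$ if $q=1$ and of $U_i'$ if $q\ge2$. It contributes at most its reference cost to the value.
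\item The second part consists of the points discarded while their predicted label was not fixed. By (a), their caps contribute at most $\sum_s2\eps|X_s|\tau_s^q=O(\eps)\REF$.
\item The remaining points of $P_i^*$ are mislabeled, or lie in $U_i$ with $i$ not pure, or (for $q\ge2$) lie in $E_i$. These are at most an $\alpha$, $6\alpha$ and $57\xi$ fraction of $P_i^*$, respectively. By Lemma~\ref{lem:exc}, their caps contribute at most their reference cost plus $O(\eps+\alpha^{1/q})\REF$.
\end{itemize}
So $\val\le(1+O(\eps+\alpha^{1/q}))\REF$, and Lemma~\ref{lem:learn} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}\label{sec:noise}

Here no single label can be trusted, but we can estimate how many points of a cluster lie in a ball. Such estimates determine a nearly optimal center.

\begin{lemma}\label{lem:center}
Let $\emptyset\ne U\subseteq X$ and $\eps\le1/10$. Let $G_c(r)$ be the fraction of $U$ outside $B(c,r)$, and suppose that $|\hat G_c(r)-G_c(r)|\le\eps^{q+1}$ for all $c\in F$ and all $r$. Let $a\in F$ minimize $\int_0^\infty(\hat G_a(r)-\eps^q)_+\dd(r^q)$. Then for every $c\in F$, with $r_c=(\cost(U,c)/|U|)^{1/q}$,
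\[
d(a,c)\le4r_c\quad\text{and}\quad\cost(U,a)\le(1+O(\eps))\cost(U,c).
\]
\end{lemma}
\begin{proof}
Put $t=\eps^q$ and $\xi=\eps^{q+1}$. Let $Q_c$ be the nonincreasing quantile function, on $(0,1)$, of $d(x,c)$ for uniform $x\in U$. Then $\int_v^1Q_c^q=\int_0^\infty(G_c-v)_+\dd(r^q)$ for every $v\in[0,1]$. The choice of $a$ gives
\[
\int_{t+\xi}^1Q_a^q\le\int_{t-\xi}^1Q_c^q\le\int_{t+\xi}^1Q_c^q+\frac{2\xi}{t+\xi}\,r_c^q ,
\]
where the second step uses monotonicity. The last term is at most $2\eps r_c^q$.

The middle integral is at most $r_c^q$. Apply Minkowski's inequality to $d(a,c)\le d(x,a)+d(x,c)$ on the probability mass $1-t-\xi\ge1/2$ nearest to $a$. This gives $d(a,c)\le4r_c$. Therefore $Q_a\le Q_c+4r_c$ pointwise. Since $t+\xi\le2\eps^q$, Minkowski's inequality gives $\int_0^{t+\xi}Q_a^q\le\int_0^{t+\xi}Q_c^q+O(\eps)r_c^q$. Add the bounds for the two ranges.
\end{proof}

\paragraph{The algorithm.}
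Set
\[
\zeta=\frac{\eps^{q+1}}8,\quad m=\frac{Ck\ln n}{\gamma^2\zeta^4},\quad m_0=\frac{3m}{k\zeta},\quad n_s=\max\Bigl\{|X_s|,\frac m\zeta\Bigr\},\quad p_s=\frac m{n_s},\quad\theta_s=\frac{\zeta n_s}k .
\]
Run Algorithm~\ref{alg:peel} up to and including the first round $J$ with $|X_J|\le m/\zeta$. In round $s$, let $X_s'$ be the points of $X_s$ that have not been queried before. Query each of them independently with probability $p_s$. For a ball $B$ centered in $F$, let $h_i(B)$ count the points of $B$ that return label $i$ in this round, and put
\[
\hat N_i(B)=\frac1\gamma\Bigl(\frac{h_i(B)}{p_s}-\frac{1-\gamma}k\,|X_s'\cap B|\Bigr).
\]
A label $i$ is \emph{served} in the first round in which $\hat N_i(V)\ge2\theta_s$. We then compute a center $a_i$ by Lemma~\ref{lem:center}, using
\[
\hat G_c(r)=1-\hat N_i(B(c,r))/\hat N_i(V).
\]
Let $S$ be the set of centers computed so far, and let $\beta_s=d(\cdot,S)$. After round $J$, apply Lemma~\ref{lem:ls} to $S$, with $k'$ equal to the number of unserved labels.

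\paragraph{Accuracy of the estimates.}
Condition on the earlier rounds. They have not read any label in $X_s'$, so these labels keep their original distribution. Let $U=P_i^*\cap X_s'$. Then $\E\hat N_i(B)=|U\cap B|$. Also $h_i(B)$ is a sum of independent indicators whose mean is at most $M:=p_s(|U|+\theta_s)/\zeta$, and $M\ge m/k$. It deviates from its mean by more than $\gamma\zeta^2M$ with probability at most $2\exp(-\gamma^2\zeta^4M/3)\le2n^{-C/3}$. So with high probability, for all rounds, labels and balls,
\begin{equation}\label{eq:count}
\bigl|\hat N_i(B)-|U\cap B|\bigr|\le\zeta(|U|+\theta_s).
\end{equation}
The rates $p_s$ are deterministic and sum to at most $3\zeta$, and the sampling coins can be drawn in advance. By \eqref{eq:count} and further Chernoff bounds, the following hold with probability at least $1-1/n$.
\begin{itemize}
\item[(a)] A label that is not served by the end of round $s$ has $|P_i^*\cap X_s'|\le3\theta_s$.
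\item[(b)] If $i$ is served in round $s$, then $U_i:=P_i^*\cap X_s'$ has at least $\theta_s\ge m/k$ points. The error in \eqref{eq:count} is then at most $2\zeta|U_i|$, so $|\hat G_c-G_c|\le8\zeta$ and Lemma~\ref{lem:center} applies to $U_i$.
\item[(c)] In each reference cluster with at least $m/k$ points, at most a $6\zeta$ fraction is ever queried. Each round makes at most $2m$ queries.
\end{itemize}

\paragraph{The cost.}
Let $P_i^*$ be prominent in a round $s<J$. It has at least $m/k$ points, so (c) gives
\[
|P_i^*\cap X_s'|\ge|P_i^*|/4\ge|X_s|/(16k)>3\theta_s .
\]
By (a), label $i$ is served by round $s$, and so $|U_i|\ge|P_i^*|/4$. Lemma~\ref{lem:center} gives $\beta_s(c_i^*)\le d(a_i,c_i^*)\le16r_i^*$. The largest cluster is prominent in round $0$, so these $\beta_s$ are finite. Lemma~\ref{lem:peel} now gives $\sum_{s<J}|X_s|\tau_s^q=O(\REF)$.

Let $Y$ be the union of the reference clusters that have fewer than $m_0$ points and are never served. If $Y\ne X$, then $S\ne\emptyset$: this was just shown for $J\ge1$, and for $J=0$ it follows from (a). Divide $X\setminus Y$ into three parts.
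\begin{itemize}
\item The sets $U_i$ cost at most $1+O(\eps)$ times their reference cost, by Lemma~\ref{lem:center}.
\item The second part consists of the points of $X_s'$ discarded in a round $s<J$ while their reference label was unserved. By (a), they cost at most $\sum_{s<J}3\zeta|X_s|\tau_s^q=O(\eps)\REF$.
\item Every remaining point was queried, or lies in $X_J'$ and belongs to an unserved cluster with at least $m_0$ points. Since $3\theta_J=\zeta m_0$, (a)--(c) show that these points form at most a $7\zeta$ fraction of each cluster outside $Y$. By Lemma~\ref{lem:exc} with $\beta=d(\cdot,S)$, they cost at most their reference cost plus $O(\eps)\REF$.
\end{itemize}
Thus $\cost(X\setminus Y,S)\le\sum_{X\setminus Y}(d^*)^q+O(\eps)\REF$. In Lemma~\ref{lem:ls}, let $T^*$ be the reference centers of the unserved labels. Then $W\le\sum_Y(d^*)^q\le\omega\,\REF$, and the final cost $Z$ satisfies
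\[
(1-\eps)Z\le(1+O(\eps))\REF+O(\omega^{1/q})(Z+\REF).
\]
This proves the theorem when $\omega$ is below a small constant. For larger $\omega$, the solution $A$ suffices. \qed

\section{Query Complexity Lower Bound}

We use randomized Gap-ETH \citep{dinur16,manurangsi} in its standard bounded-occurrence form. It asserts that there are constants $\lambda,\delta_0>0$ and $D\ge3$ with the following property. Consider 3-CNF formulas on $N$ variables, each occurring in between $1$ and $D$ clauses. No bounded-error randomized algorithm with running time $O(2^{\lambda N})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\delta_0N$ clauses. Hidden constants in this section may depend on $\lambda$, $\delta_0$ and $D$.

As in \citet{ailon}, \citet{ergun} and \citet{fanshin}, we simulate the algorithm by enumerating the predictor's answers. To gain the factor $1/\eps$, we hide each bit of the satisfying assignment behind a random key, so that most answers need not be guessed. To gain the factor $\log n$, we let each center encode many bits. Consistency is checked by a set and its complement, as in \citet{lund}.

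Fix integers $M\ge1$, $R\ge1$ and $t$, with $\log N\le t\le\sqrt N$. Partition the variables into blocks of size between $t$ and $2t$, and do the same for the clauses. Let $k=\Theta(N/t)$ be the total number of blocks. An \emph{incidence} $e$ is a clause together with one of its variables. It touches one clause block and one variable block. Each block touches at most $\Delta=2Dt$ incidences.

A \emph{candidate} for a block assigns a pair $(s,b)\in[M]\times\{0,1\}$ to each incidence touching the block. In a variable block, incidences of the same variable must get the same bit $b$. In a clause block, the bits must satisfy each clause. The keys $s$ are unconstrained. A block has at most $(2M)^\Delta$ candidates.

The \emph{elements} are all triples $(e,s,b)$, together with $2\Delta$ private elements for each block. A candidate covers the private elements of its block. Suppose it assigns $(s,b)$ to $e$. If it belongs to a variable block, it covers $(e,s,b)$. If it belongs to a clause block, it covers every element $(e,\cdot,\cdot)$ except $(e,s,b)$.

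Let $V$ consist of the candidates and $R$ copies of every element. A candidate is at distance $1$ from the other candidates of its block and from the copies of the elements it covers. All other distances are $2$. This is the shortest-path metric of a complete graph with weights $1$ and $2$.

\begin{lemma}[Completeness]\label{lem:complete}
Fix a satisfying assignment, and let $b_e$ be the value of the variable of $e$. For arbitrary keys $s_e$, take in each block the candidate that assigns $(s_e,b_e)$ to each $e$. Then every other vertex is at distance $1$ from exactly one of these $k$ candidates.
\end{lemma}
\begin{proof}
Candidates and private elements are served by their own block. The element $(e,s_e,b_e)$ is covered only by the variable block of $e$. Every other element $(e,s,b)$ is covered only by the clause block of $e$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If every assignment violates at least $\delta_0N$ clauses, then any set of at most $k$ candidates leaves at least $\delta_0N$ elements uncovered.
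\end{lemma}
\begin{proof}
Suppose that $h$ blocks have no chosen candidate. Then $2h\Delta$ private elements are uncovered, and at most $h$ blocks have more than one chosen candidate. Call a block regular if it has exactly one. Read an assignment from the regular variable blocks and extend it arbitrarily.

At least $\delta_0N-2h\Delta$ violated clauses have all their incidences between regular blocks. Each such clause has an incidence $e$ on which the two candidates assign different bits. If the clause candidate assigns $(s,b)$ to $e$, then $(e,s,b)$ is uncovered. Adding the private elements gives the bound.
\end{proof}

\begin{theorem}\label{thm:lb}
Assume Gap-ETH. There are constants $c,\eps_0>0$ such that the following holds for every efficiently computable $\eps=\eps(k)\in[1/k,\eps_0]$. No polynomial-time algorithm for graph $k$-clustering finds a $(1+\eps)$-approximation with probability $2/3$ while making at most
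\[
\frac{c\,k\log n}{\eps\log(1/\eps)}
\]
queries to an exact predictor for an optimal clustering.
\end{theorem}
\begin{proof}
Take $X=F=V$ and $R=(2M)^\Delta$, so that $n=O(RMN)$. In the satisfiable case, every choice of keys in Lemma~\ref{lem:complete} gives cost $n-k$, which is optimal. In the other case, Lemma~\ref{lem:sound} shows that every solution costs at least $n-k+(R\delta_0N-k)$. The ratio is $1+\Omega(1/M)$, so we can choose $M=\Theta(1/\eps)$, with $M\ge2$, to make it exceed $1+\eps$.

Now $\log n=O(t\log M)=o(N)$ and $k\log n=O(N\log M)$. For small $c$, the algorithm therefore makes $Q\le\lambda NM/200$ queries.

Fix a satisfying assignment, choose the keys independently and uniformly, and label the vertices by Lemma~\ref{lem:complete}. Say that a query \emph{hits} $e$ if it asks for a copy of $(e,s_e,0)$ or $(e,s_e,1)$. The answer to any other query is known in advance. Until $e$ is hit, $s_e$ is uniform among the keys not yet tried for $e$. So each of the first $\lceil M/2\rceil$ queries concerning $e$ is its first hit with conditional probability at most $2/M$. At most $2Q/M$ incidences receive more queries than that. The expected number of incidences hit is thus at most $4Q/M\le\lambda N/50$. With probability at least $0.9$, at most $\lambda N/5$ are hit.

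Given a formula, draw the keys and the algorithm's random bits. For every string of $\lfloor\lambda N/5\rfloor$ bits, run the algorithm, using the next bit of the string as $b_e$ whenever a new $e$ is hit. Abort a run that exhausts its string or its time bound. Accept if some run outputs a solution of cost at most $(1+\eps)(n-k)$.

If the formula is satisfiable, then with probability at least $2/3-0.1$ one of the strings reproduces a successful run. In the other case we never accept. The total time is $2^{\lambda N/5+o(N)}$, and a constant number of repetitions contradicts Gap-ETH.
\end{proof}

With $t=\lceil\log^2N\rceil$ we have $\log n=\Omega(\log^2k)$. On these instances Theorem~\ref{thm:exact} makes $O(k\log n/\eps)$ queries, so it is optimal up to the factor $\log(1/\eps)$. If we assume only randomized ETH, the PCP of \citet{dinur07} gives the hypothesis above with $\lambda=1/\mathrm{polylog}\,N$. The same proof then gives a lower bound of $k/(\eps\,\mathrm{polylog}\,k)$ queries.

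The construction also shows that small clusters are a real obstacle in Theorem~\ref{thm:noise}. Here the candidate set is separate from the data points.

\begin{theorem}\label{thm:size}
Assume Gap-ETH. There are constants $c,\eps_0,\gamma_0>0$ such that the following holds for every fixed rational $\gamma\in(0,\gamma_0]$. No polynomial-time algorithm finds a $(1+\eps_0)$-approximation with probability $2/3$ from a predictor with signal $\gamma$, even if it reads all labels, the reference clustering is optimal, and every reference cluster has at least $c\gamma^{-1}\log n$ points.
\end{theorem}
\begin{proof}
Take $M=1$. Let $X$ be the copies of the elements and $F$ the candidates. Since $|X|=O(RN)$, we can choose $R=\Theta(1/\gamma)$ with $\gamma|X|\le\lambda N/50$. The optimum is $|X|$ in the satisfiable case and at least $|X|+R\delta_0N$ in the other case, which is a constant gap. Each cluster in Lemma~\ref{lem:complete} has at least $2\Delta R=\Omega(\gamma^{-1}\log n)$ points, because $\log n=O(t)$.

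To simulate the predictor, draw the set of points that keep their reference label, and give uniform labels to the others. With probability at least $0.9$ this set has at most $\lambda N/5$ points. Each of them has at most two possible reference labels. Trying all possibilities and accepting as in Theorem~\ref{thm:lb} takes time $2^{\lambda N/5+o(N)}$, which contradicts Gap-ETH.
\end{proof}

\end{document}
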